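# ROOT-$n$ RECOVERY OF CAUSAL ORDER AND ANCESTRY VIA ERROR-TOLERANT RESIDUAL MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weak causal edge is easily hidden by errors in estimating the strong edges around it. For additive noise models with bounded mechanisms, the STORM framework identifies a common causal order when each parent's noise has a kink or a super-exponential tail. We ask what this condition is worth statistically. We construct a residual criterion for which a kink makes small regression errors entirely harmless, while a super-exponential tail makes them harmless to every polynomial order. Consequently, the common order and all ancestor sets can be recovered when edges have amplitude as small as $Cn^{-1/2}$, in any fixed dimension and with unknown noise densities. With a kink, the edge shapes may have any modulus of continuity. With a super-exponential tail, any Hölder exponent suffices. The rate fails for logistic noise, and for Gaussian noise with subpolynomial moduli. It also fails for edges that bypass a mediator, whose appearance across environments suffers the curse of dimensionality even under Laplace noise.

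## 1 INTRODUCTION AND RELATED WORK

This paper studies how weak a causal relationship can be and still be located when the rest of the system is hard to estimate. A protein, for instance, may respond strongly to many regulators and only faintly to the one that changes between two conditions. Anonymous (2027) introduce STORM for finding such changes in additive noise models (ANMs). It removes common sinks using residual independence, as in Peters et al. (2014), and then tests candidate parents. Its identifiability theorem requires a kink or a super-exponential tail in the noise of each parent. Its estimator makes no use of that condition and relies on first-order Neyman orthogonality (Chernozhukov et al., 2018). The squared regression error therefore remains as a bias. For an $s$-smooth function of $p$ inputs this error has order $n^{-2s/(2s+p)}$ (Stone, 1982), which exceeds $n^{-1/2}$ once $p>2s$. We ask whether the kink-or-tail condition can itself remove this bias, and for which structure shifts.

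Existing guarantees for nonparametric order recovery include bivariate consistency (Kpotufe et al., 2014) and, under equal residual variances, a sample bound whose exponent grows with the dimension (Gao et al., 2020). Prakash et al. (2026) review the available inference methods. Schultheiss & Bühlmann (2023) test ancestry in linear models.

The closest work on bias concerns higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2026). For a linear effect of known direction, Jin et al. (2025) obtain insensitivity of any fixed order at which a suitable noise cumulant is nonzero, and prove that Gaussian noise allows no such gain. We treat unknown nonlinear effects in an unknown graph. Our guarantee covers Gaussian noise at every order, and under a kink it tolerates errors of constant size.

Several ingredients are borrowed. Our criterion adapts the cross-relation of blind channel identification (Xu et al., 1995). Moments that annihilate a latent shift are in the spirit of functional differencing (Bonhomme, 2012). The lower bounds hide a confounder in the fine scale of a covariate, following Robins et al. (2009) and Shah & Peters (2020).

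**Contributions.**

- **Error-Tolerant Criterion (§3.2).** One criterion vanishes at sinks despite regression error and is at least proportional to the largest outgoing amplitude elsewhere. The bias is zero under a kink and of arbitrarily high order under a super-exponential tail (Theorem 1).
- **Root-$n$ Recovery (§3.3).** Histogram regressions then suffice to recover the common order and the ancestor sets at the parametric rate (Theorem 2).
- **Limits of the Guarantee (§4).** The conditions on the noise and the modulus cannot be dropped (Theorem 3), and ancestor sets cannot be replaced by parent sets (Theorem 4).

## 2 PROBLEM SETUP

**Notations.** The node set is $V=[d]$. A set $R\subseteq V$ is *ancestral* if it contains the parents of its members. The vector $x^{j\leftarrow0}$ is $x$ with coordinate $j$ set to zero. For a finite measure $\rho$, put $\tilde\rho(t)=\int e^{\mathrm itz}\rho(dz)$. A *modulus* is a concave nondecreasing function $\varpi:(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$. Distances between points use the maximum norm.

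**Causal models across environments.** Environment $e\in[E]$ has a graph $G^e$ and equations
$$X_j^e=f_j^e(X^e_{\mathrm{pa}_e(j)})+N_j^e,\qquad j\in V,$$
with independent mean-zero noises. The union of the graphs is acyclic, and its topological orders are the *valid common orders*. We drop $e$ when one environment is under discussion.

**Assumption 1 (Noise).** *Each $N_j^e$ has a fixed, unknown density $q_j^e$ that is positive, log-concave, and $C^1$ outside a finite set.*

A density $q$ has a *kink* if the one-sided derivatives of $\log q$ differ somewhere. It has a *super-exponential tail* if $-\log q(x)/|x|\to\infty$ as $x\to+\infty$ or as $x\to-\infty$. To discuss weak edges, we separate the size of an effect from its form.

**Definition 1 (Shape class).** *A shape class $\mathcal G$ is a set of $C^1$ functions $\mathbb R^d\to[-1,1]$ that has a common modulus of continuity $\varpi$, is closed under pointwise limits, and excludes the zero function. It is Hölder if $\varpi(h)=O(h^a)$ as $h\downarrow 0$ for some $a>0$.*

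**Assumption 2 (Edges).** *Every $|f_k^e|\le1$, and every edge $j\to k$ of $G^e$ has an amplitude $\theta^e_{jk}\in(0,1]$ and a shape $g^e_{jk}\in\mathcal G$ such that*
$$f_k^e(x)-f_k^e(x^{j\leftarrow0})=\theta^e_{jk}\,g^e_{jk}(x).$$

Absent edges have amplitude zero. Zeroing the coordinates one at a time shows that $f_k^e$ is $C^1$ with modulus $d\varpi$. The edge strength used by STORM is at most $(\theta_{jk}^e)^2$. Interactions among parents are unrestricted.

For an integer $s\ge2$, an example is the class $\mathcal H(s,L)$ of functions $g:\mathbb R^d\to[-1,1]$ whose derivatives of orders $0,\dots,s-1$ are $L$-Lipschitz and which satisfy $\max_{[-3,3]^d}|g|\ge1/L$.

## 3 PROPOSED METHOD

### 3.1 Overview of Methodology

Fix an ancestral set $R$ and a node $j\in R$. Write $U=X_{R\setminus\{j\}}$ and $m(U)=\mathbb E[X_j\mid U]$. For a measurable candidate regression $\hat m$, define
$$\Psi(t,\omega)=\mathbb E\exp\{\mathrm it(X_j-\hat m(U))+\mathrm i\omega^\top U\}.$$
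If $j$ is a sink of $R$, the fitted residual is $N_j+(m-\hat m)(U)$, with $N_j$ independent of $U$. Then $\Psi(\cdot,\omega)$ and $\Psi(\cdot,0)$ share the characteristic function of $N_j$ as a factor. Their other factors are transforms of measures supported on the range of the regression error. For a tolerance $\delta\ge0$, we therefore set
$$D_\delta(\Psi)^2=\int\inf_{\rho,\nu}\big\|\tilde\rho\,\Psi(\cdot,\omega)-\tilde\nu\,\Psi(\cdot,0)\big\|_{L^2(\tau)}^2\,\gamma(d\omega).\tag{1}$$
Here $\rho$ ranges over probability measures on $[-\delta,\delta]$, and $\nu$ over complex measures on that interval with total variation at most one. The law $\gamma$ is standard Gaussian, and $\tau(dt)=2\,dt/\{\pi(1+t^2)^2\}$. The inner problem is convex and requires no knowledge of the noise.

Since $|\tilde\rho|,|\tilde\nu|\le1$,
$$|D_\delta(\Psi)-D_\delta(\Psi')|\le\|\Psi-\Psi'\|_{L^2(\tau\otimes\gamma)}+\|\Psi(\cdot,0)-\Psi'(\cdot,0)\|_{L^2(\tau)}.\tag{2}$$

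### 3.2 Separation Guarantees

Let $\theta=\max_{k\in R}\theta_{jk}$, which is zero exactly when $j$ is a sink of $R$. The loss
$$\ell_\delta=\mathbb E\big(|\hat m(U)-m(U)|-\delta\big)_+$$
counts only regression error beyond the tolerance.

**Theorem 1 (Separation of sinks).** *Under Assumptions 1 and 2, the following hold for all models, ancestral sets, and candidate regressions.*

1. *If $\theta=0$, then $D_\delta(\Psi)\le2\ell_\delta$.*
2. *If $q_j$ has a kink, there are $c,\delta_0>0$ such that $D_\delta(\Psi)\ge c\theta-2\ell_\delta$ for $\delta\le\delta_0$.*
3. *If $q_j$ has a super-exponential tail, then for every integer $K\ge2$ there are $c,\delta_0>0$ such that $D_\delta(\Psi)\ge c\theta-\delta^K-2\ell_\delta$ for $\delta\le\delta_0$.*

*The constants depend only on $d$, $\mathcal G$, the noise densities, and $K$.*

In part 2, an arbitrary error of constant size $\delta_0$ can neither create an edge nor hide one, however weak the edge is. The reason is the following property of the noise.

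**Lemma 1 (Orthogonal weights).** *Let $N$ have a density $q$ as in Assumption 1, and let $g:\mathbb R\to\mathbb R$ be bounded, continuous, and nonconstant.*

1. *If $q$ has a kink, some $r\in C_c^\infty$ satisfies $\mathbb E[r(N)g(N)]\ne0$ and $\mathbb E\,r(N+z)=0$ for all $z$ near zero.*
2. *If $q$ has a super-exponential tail, then for every $K$ some $r\in C_c^\infty$ satisfies $\mathbb E[r(N)g(N)]\ne0$ and $\mathbb E\,r(N+z)=O(|z|^K)$.*

*Proof sketch.* If no such weight exists, then $gq=P(d/dx)q$ for a nonconstant polynomial $P$. A solution of this equation is $C^1$, so it has no kink. The coefficients are bounded, so it cannot decay faster than exponentially. Thus the two alternatives in STORM's noise condition are two ways of failing to solve the equation. For Theorem 1, we pair the expression inside (1) with the Fourier transform of $r$. This suppresses the regression error and retains the first-order effect of weak edges. Compactness of $\mathcal G$ makes the bound uniform. Full proofs are in Appendix C. □

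**Example: Laplace and Gaussian noise.** For $q(x)=e^{-|x|}/2$, the weight $r=\varphi-\varphi''$ has $\mathbb E\,r(N+z)=\varphi(z)$. Any $\varphi\in C_c^\infty$ vanishing near zero is thus exactly insensitive to small errors. For standard Gaussian noise, the Hermite polynomial $\mathrm{He}_K$ has $\mathbb E\,\mathrm{He}_K(N+z)=z^K$. A bounded nonconstant effect has infinitely many nonzero Hermite coefficients, whereas a linear effect has none beyond degree one. This explains why the Gaussian barrier of Jin et al. (2025) does not apply.

### 3.3 Estimation Procedure

Take $2n$ independent observations per environment. Fit $\hat m$ on the first half by the histogram of Appendix B, and compute the empirical version $\hat\Psi$ on the second half. Given $\alpha\in(0,1)$, set
$$\delta_n=n^{-1/20}+d\varpi(n^{-1/(4d)}),\qquad \lambda_n=\frac{3+2\sqrt{2\log(4Ed2^d/\alpha)}}{\sqrt n}.$$
Node $j$ *passes* in $(e,R)$ if $D_{\delta_n}(\hat\Psi)\le\lambda_n$. A sole remaining node always passes.

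**Common-order recovery.** Starting from $R=V$, repeatedly delete a node that passes in every environment, and reverse the deletion sequence. If no node passes, delete any node.

**Ancestor recovery.** For a target $k$ and an environment $e$, start from $R=V$. Delete passing nodes other than $k$, one at a time, until there are none. Return $R\setminus\{k\}$.

Call $(e,j)$ *qualified* if $q_j^e$ has a kink, or if it has a super-exponential tail and $\mathcal G$ is Hölder.

**Theorem 2 (Root-$n$ recovery).** *Under Assumptions 1 and 2, there are $C$ and $n_0$, depending only on $d,E,\alpha,\mathcal G,\varpi$ and the noise densities, with the following property. Call $j\to k$ visible in $e$ if $(e,j)$ is qualified and $\theta^e_{jk}\ge C/\sqrt n$. For every $n\ge n_0$ and every model, with probability at least $1-\alpha$:*

1. *If each edge of the union graph is visible in some environment, the returned order is a valid common order.*
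2. *In every environment whose edges are all visible, all returned ancestor sets are correct.*

The required sample size is thus $O(\theta_{\min}^{-2})$, where $\theta_{\min}$ is the smallest amplitude. The exponent does not depend on dimension or smoothness.

**Consequence for structure shifts.** Call $(j,k)$ *mediated* in $e$ if a directed path of length at least two leads from $j$ to $k$. The ancestor sets determine which pairs are mediated. For any other pair, $j$ is a parent of $k$ exactly when it is an ancestor. For two environments covered by part 2, Theorem 2 therefore decides every structure shift at pairs mediated in neither.

## 4 LOWER BOUNDS

### 4.1 The Noise Condition

The rate $n^{-1/2}$ cannot be improved in general. For noise of finite Fisher information, the two-node models $X\to Y$ and $Y\to X$ with amplitude $\theta$ are both within Hellinger distance $O(\theta)$ of the empty graph.

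We say that *root-$n$ recovery fails* if there is a sequence with $\sqrt n\,\theta_n\to\infty$ for which the following holds. Over single-environment models whose edges all have amplitude at least $\theta_n$, every estimator returns an invalid order with worst-case probability at least $1/2-o(1)$.

**Theorem 3 (Failure without qualification).**

1. *Let $q$ satisfy Assumption 1, be $C^2$, and have no super-exponential tail. With two nodes of noise density $q$, root-$n$ recovery fails for a shape class with two elements. For logistic noise this class is Lipschitz, and every amplitude $o(n^{-1/4})$ is too small.*
2. *Let $\varpi$ be any modulus with $\log\varpi(h)/\log h\to0$ as $h\downarrow0$. With three nodes of standard Gaussian noise, root-$n$ recovery fails for a shape class with modulus $O(\varpi)$.*

The kink and the tail are interchangeable in STORM's identifiability theorem, but Theorems 2 and 3 separate them:

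| Parent noise | Every Hölder shape class | Every shape class |
|---|---|---|
| Kink | root-$n$ | root-$n$ |
| Super-exponential tail | root-$n$ | fails for Gaussian noise |
| Neither | fails for logistic noise | fails for every $C^2$ density |

### 4.2 Shifts at Mediated Pairs

Let $G$ have nodes $W_1,\dots,W_p,X,M,Y$, and edges $X\to M\to Y$, $W_i\to M$, and $W_i\to Y$.

**Theorem 4 (Mediated shifts).** *Let all noises be standard Laplace, $s\ge2$, $p>4s$, and $\mathcal G=\mathcal H(s,L)$ with $L$ large enough. Fix $\zeta$ with*
$$\frac{4s}{4s+p}<\zeta<\frac12.$$
*Consider testing $G^1=G^2=G$ against $G^1=G$, $G^2=G\cup\{X\to Y\}$. The added edge has amplitude $n^{-\zeta}$, and all other edges have amplitude one. For every test, the two worst-case error probabilities sum to at least $1-o(1)$.*

Theorem 2 applies to this same class. An unmediated shift of amplitude $\theta$ therefore costs $O(\theta^{-2})$ observations, while a mediated one can cost $\theta^{-1-p/(4s)+o(1)}$ or more.

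The exponent is the one found by Robins et al. (2009) for semiparametric functionals. What is new is that it survives independent kinked noise. The proof shows that a hidden cause of $M$ and $Y$ can reproduce the direct edge exactly, a phenomenon related to the nontestability of instrument validity (Gunsilius, 2021). The confounding has size $\delta$, up to logarithms, and imitates an edge of amplitude $\delta^2/16$. The second-order remainder in STORM's parent test is thus intrinsic to the problem, whereas the one in its order test can be removed.

## 5 CONCLUSION

The kink-or-tail condition was introduced for identifiability, but it also makes causal order and ancestry recoverable at the parametric rate from slowly converging regressions. The same holds for structure shifts at unmediated pairs. At mediated pairs, the nonparametric cost can be unavoidable.

**Limitations.** The constants come from compactness and are not explicit, so we make no claim for growing $d$. The tolerance uses a known upper bound on the modulus. We do not prove an upper bound matching Theorem 4, and we have not evaluated the procedure numerically.

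# APPENDIX

## A PRELIMINARIES

The variables in an ancestral set $R$ keep their structural equations, so we work within $R$. Write $F(u)=f_j(u)$ and $a=m-F$, and let $\bar p$ be the density of $U$. Put $\sigma_k=-q_k'/q_k$. Log-concavity gives $q_k(x)\le Ce^{-c|x|}$ and $\|q_k'\|_1<\infty$. Hence all joint densities in the class have a common exponentially decaying envelope. The variable $\sigma_k(N_k)$ is integrable, centered, and nonconstant.

The next lemma is the single-node content of Theorem 1 of Anonymous (2027). We include a short proof.

**Lemma 2 (Fixed edges).** *If $j$ has a child in $R$ and $q_j$ has a kink or a super-exponential tail, then $X_j-m(U)$ is not independent of $U$.*

*Proof.* Given $U=u$, the density of $X_j-F(u)$ is $q_jK_u$, where
$$K_u(x)\propto\prod_{k\in\mathrm{ch}(j)}q_k\big(u_k-f_k(x+F(u),u)\big).$$
Each $K_u$ is bounded above and away from zero. Both $K_u(x)$ and $a(u)$ are continuous in their arguments. Independence would therefore give a density $h$ with $(q_jK_u)(x+a(u))=h(x)$ for all $x,u$.

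We claim that $a$ is constant. In the tail case, two distinct values would make $\log q_j(x+z)-\log q_j(x)$ bounded in $x$ for some $z\ne0$. Then $\log q_j$ would decrease at most linearly, which is false.

In the case of a kink at $x_0$, each summand of $\log K_u$ is a concave function of a $C^1$ function. Its right derivative is thus at most its left derivative. So $\log h$ has unequal one-sided derivatives at $x_0-a(u)$ for every $u$. A real function has at most countably many such points, and the continuous function $a$ is again constant.

It follows that $K_u$ does not depend on $u$. Let $k$ be the last child of $j$ in a topological order, and vary only $u_k=y$. For any $x,x'$, the ratio $q_k(y-f_k(x,u))/q_k(y-f_k(x',u))$ is constant in $y$. By integration the constant is one. A density is not periodic, so $f_k(x,u)=f_k(x',u)$. This contradicts $g_{jk}\ne0$. □

**Lemma 3 (Limits of models).** *Consider a sequence of models with fixed graph, $R$, and $j$, and with $\theta_n=\max_{k\in R}\theta_{jk,n}>0$. Let $p_n$ be the joint density, and let $p_n^0$ be the density obtained by replacing every $f_{k,n}(x)$ with $f_{k,n}(x^{j\leftarrow0})$. Along a subsequence:*

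1. *The mechanisms and shapes converge locally uniformly, the amplitudes converge, and $\theta_{jk,n}/\theta_n\to b_k$ with $\max_kb_k=1$. The limit is a model in the class, with density $p$, and $a_n\to a$ pointwise.*
2. *In $L^1((1+|x_j|)dx)$, we have $p_n\to p$ and $(p_n-p_n^0)/\theta_n\to S$ for some $S$. If $\theta_n\to0$, then*
$$S=p\sum_{k\in\mathrm{ch}(j)}b_k\,g_{jk}\,\sigma_k(x_k-f_k).\tag{3}$$
3. *For every $\epsilon>0$ there is $\varphi\in C_c$ with $\limsup_n\mathbb E_n|a_n(U)/\theta_n-\varphi(U)|\le\epsilon$.*

*Proof.* The Arzelà–Ascoli theorem and dominated convergence give part 1, as well as the convergence of $p_n$ and $p_n^0$. This proves part 2 when $\lim\theta_n>0$.

Suppose $\theta_n\to0$. Telescope $(p_n-p_n^0)/\theta_n$ in topological order. The term for a child $k$ uses the factors of $p_n$ before $k$, the difference of the two factors at $k$, and the factors of $p_n^0$ after $k$. It converges almost everywhere to the $k$th term of (3). Integrating out the later variables and then $x_k$ bounds its weighted norm by
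$$\frac{\theta_{jk,n}}{\theta_n}\,\|q_k'\|_1\,\mathbb E_n\big[(1+|X_j|)\,|g_{jk,n}(X)|\big].$$
This converges to the weighted norm of the $k$th term of (3). Scheffé's lemma gives convergence in norm.

For part 3, under $p_n^0$ the variable $X_j-F_n(U)$ is centered and independent of $U$. Hence, in $L^1(du)$,
$$\frac{a_n\bar p_n}{\theta_n}=\int(x_j-F_n)\frac{p_n-p_n^0}{\theta_n}\,dx_j\longrightarrow\int(x_j-F)S\,dx_j.$$
Since $\bar p>0$, the limit is within $\epsilon$ of $\varphi\bar p$ for some $\varphi\in C_c$. Finally, $\varphi\bar p_n\to\varphi\bar p$ in $L^1$. □

## B ESTIMATION PROCEDURE

Put $h=n^{-1/(4d)}$, and let $b$ be the smallest multiple of $h$ exceeding $\log^2n$. Partition the box $[-b,b)^{|R|-1}$ into cubes of side $h$. Let $X_j^*$ be $X_j$ clipped to $[-b,b]$. On each cube, $\hat m$ is the training average of $X_j^*$. It is zero on empty cubes and outside the box.

**Lemma 4 (Histogram loss).** *There is a sequence $\epsilon_n\to0$, common to all models, ancestral sets, and nodes, such that $\ell_{\delta_n}\le\epsilon_n(n^{-1/2}+\theta)$ with probability at least $1-\epsilon_n$.*

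*Proof.* Let $\mathcal A$ denote conditional expectation given the cube containing $U$, set to zero outside the box. It is an $L^1$ contraction, and
$$\hat m-m=(\hat m-\mathcal AX_j^*)+\mathcal A(X_j^*-X_j)+(\mathcal AF-F)+(\mathcal Aa-a).$$

For large $n$ there are at most $n^{1/4}$ cubes. A cube of mass at least $n^{-4/5}$ receives at least $n^{1/5}/2$ points, except with probability $\exp(-n^{1/5}/8)$. By Hoeffding's inequality, the first term is then at most $n^{-1/20}$ in absolute value on that cube, except with probability $2\exp\{-n^{1/10}/(4b^2)\}$. A union bound covers all such cubes. The remaining cubes contribute at most $2bn^{-11/20}=o(n^{-1/2})$ in $L^1$.

The exponential envelope makes the second term $o(1/n)$ in $L^1$. The third is bounded by $d\varpi(h)$ on the box and contributes $o(1/n)$ outside it.

The fourth term vanishes if $\theta=0$. Otherwise it is $o(\theta)$ in $L^1$, uniformly over models. Indeed, by Lemma 3, any sequence of models has a subsequence along which, for every $\epsilon>0$,
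$$\limsup_n\frac{\mathbb E_n|\mathcal Aa_n-a_n|}{\theta_n}\le2\epsilon+\limsup_n\mathbb E_n|\mathcal A\varphi-\varphi|=2\epsilon.$$
The two pointwise bounds sum to $\delta_n$, so only the $L^1$ contributions enter $\ell_{\delta_n}$. □

## C PROOFS

### C.1 Proof of Lemma 1

**A differential equation with no solution.** We first show that no polynomial $P$ satisfies
$$P(d/dx)\,q=gq\tag{4}$$
in the sense of distributions. Since $g$ is nonconstant, such a $P$ has degree $J\ge1$. The right side is continuous, so $q\in C^J$. This excludes a kink.

The vector $v=(q,\dots,q^{(J-1)})$ solves a linear system with bounded coefficients. Grönwall's inequality gives $|v(x)|\ge ce^{-C|x|}$. In the supremum norm on any unit interval, (4) gives $\|q^{(J)}\|\le C\sum_{i<J}\|q^{(i)}\|$. The interpolation inequality gives $\sum_{i<J}\|q^{(i)}\|\le\epsilon\|q^{(J)}\|+C_\epsilon\|q\|$. Taking $\epsilon$ small yields $\sup_{[x,x+1]}q\ge c'e^{-C|x|}$ for all $x$. This excludes a super-exponential tail.

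**Tail case.** Suppose the functional $r\mapsto\langle gq,r\rangle$ vanishes on the common kernel of the functionals $r\mapsto\langle q^{(i)},r\rangle$, $0\le i<K$. It is then a linear combination of them, which is (4). So some $r$ in that kernel has $\langle gq,r\rangle\ne0$. Taylor's theorem gives $\mathbb E\,r(N+z)=O(|z|^K)$.

**Kink case.** Translate the kink to zero, and let $\mathsf e_z$ denote the unit mass at $z$. The function $q'$ is locally of bounded variation. Thus $q''=-c\,\mathsf e_0+\mu$, where $c>0$ and $\mu$ is a locally finite signed measure with no atom at zero.

Choose $b>0$ with $|\mu|([-2b,2b])\le c/2$, and put $I=[-b,b]$. On finite measures on $I$, the map $\lambda\mapsto(\mu*\lambda)|_I$ has norm at most $c/2$. A Neumann series therefore solves
$$-c\lambda+(\mu*\lambda)|_I=\mathsf e_0.$$
The compactly supported distribution $\Lambda=\lambda''$ then satisfies $\Lambda*q=\mathsf e_0$ on $(-b,b)$.

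For $0<\delta\le b/4$, take $\chi_\delta\in C_c^\infty$ equal to one on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. For continuous $v$, define
$$\Pi_\delta v=q*\{\chi_\delta\cdot(\Lambda*v)\}.$$
If $v=q(\cdot-z)$ with $|z|\le\delta$, the expression in braces equals $\mathsf e_z$, so $\Pi_\delta v=v$. For $r_0\in C_c^\infty$, put
$$r=r_0-\check\Lambda*\{\chi_\delta\cdot(\check q*r_0)\}\in C_c^\infty,$$
where a check denotes reflection. Then $\langle v,r\rangle=\langle v-\Pi_\delta v,r_0\rangle$. In particular, $\mathbb E\,r(N+z)=0$ for $|z|\le\delta$.

Suppose that $\langle gq,r\rangle=0$ for all choices of $\delta$ and $r_0$. Then for each $\delta$ we have $gq=q*T_\delta$, where $T_\delta$ is a distribution supported in $[-2\delta,2\delta]$. Convolution with $q$ is injective on compactly supported distributions, because their Fourier transforms are entire and that of $q$ is nonzero near the origin. Hence $T_\delta$ does not depend on $\delta$ and is supported at zero. It is therefore a finite combination of derivatives of $\mathsf e_0$, which gives (4), a contradiction. □

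### C.2 Proof of Theorem 1

Clipping $\hat m$ to $[m-\delta,m+\delta]$ changes $\Psi(t,\omega)$ by at most $|t|\ell_\delta$. Since $\int t^2d\tau=1$, (2) shows that $D_\delta$ changes by at most $2\ell_\delta$. We may thus assume $|\hat m-m|\le\delta$ everywhere.

For part 1, let $\rho$ be the law of $(m-\hat m)(U)$, and let $\nu(B)=\mathbb E[e^{\mathrm i\omega^\top U}\mathbf 1\{(m-\hat m)(U)\in B\}]$. With $\phi$ the characteristic function of $N_j$, we have $\Psi(\cdot,\omega)=\phi\tilde\nu$ and $\Psi(\cdot,0)=\phi\tilde\rho$. Hence $D_\delta=0$.

Suppose part 2 or part 3 fails. Then there are models and regressions with
$$\theta_n>0,\qquad\delta_n\to0,\qquad|\hat m_n-m_n|\le\delta_n,\qquad D_{\delta_n}(\Psi_n)=o(\theta_n).$$
For part 3, we also have $\delta_n^K=o(\theta_n)$. In this proof $n$ only indexes the sequence. Pass to a subsequence with fixed graph and $R$, and apply Lemma 3. Let $d_n(\omega)$ be the infimum of the norm in (1). By Fatou's lemma, it suffices to show that $\liminf_nd_n(\omega)/\theta_n>0$ on a nonempty open set.

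**Strong edges: $\lim\theta_n>0$.** Here $\hat m_n\to m$ pointwise. So $\Psi_n$ converges pointwise to the joint characteristic function $\Psi$ of $(X_j-m(U),U)$ in the limit model. Admissible measures satisfy $|\tilde\rho(t)-1|\le|t|\delta_n$ and $|\tilde\nu(t)-\tilde\nu(0)|\le|t|\delta_n$. Therefore
$$\liminf_nd_n(\omega)\ge\min_{|z|\le1}\|\Psi(\cdot,\omega)-z\Psi(\cdot,0)\|_{L^2(\tau)}.$$
The right side is continuous in $\omega$. If it vanished identically, evaluation at $t=0$ would give $\Psi(t,\omega)=\Psi(0,\omega)\Psi(t,0)$. This contradicts Lemma 2, since $j$ has a child in the limit model.

**Weak edges: $\theta_n\to0$.** Now $j$ is a sink in the limit, so $a_n\to0$ pointwise. Pick a child $k_0$ with $b_{k_0}=1$. Its limiting shape is nonzero and vanishes at $x_j=0$. Hence $x\mapsto g_{jk_0}(x+F(u_0),u_0)$ is nonconstant for some $u_0$. Take $r$ from Lemma 1 for this function. For $|z|\le\delta_n$, define
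$$I_n(z,\omega)=\mathbb E_n\big[r(X_j-\hat m_n(U)+z)\,e^{\mathrm i\omega^\top U}\big].$$
The argument of $r$ differs from $X_j-F_n(U)$ by a function of $U$ bounded by $|a_n|+2\delta_n$. We split $p_n=p_n^0+(p_n-p_n^0)$.

Under $p_n^0$, the variable $X_j-F_n(U)$ has density $q_j$ and is independent of $U$. Put $\kappa_n=\min(1,a_n^2)$. By Lemma 1, for large $n$ the contribution of $p_n^0$ is at most $C\int\kappa_np_n^0$ in absolute value, plus $C\delta_n^K=o(\theta_n)$ in the tail case. Moreover,
$$\int\kappa_np_n^0\le2\,\mathbb E_n|a_n-\theta_n\varphi|+\theta_n^2\|\varphi\|_\infty^2+\int\kappa_n|p_n-p_n^0|.$$
The last integral is $o(\theta_n)$ by Lemma 3(2), since $\kappa_n\to0$ boundedly. By Lemma 3(3), with $\epsilon$ arbitrary, the left side is $o(\theta_n)$.

Applying Lemma 3(2) to the contribution of $p_n-p_n^0$ now gives, uniformly in $|z|\le\delta_n$,
$$\frac{I_n(z,\omega)}{\theta_n}\longrightarrow J(\omega):=\int e^{\mathrm i\omega^\top u}H(u)\bar p(u)\,du,\tag{5}$$
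where
$$H(u)=\sum_kb_kG_k(u)\,\sigma_k(u_k-f_k(u)),\qquad G_k(u)=\mathbb E\big[r(N_j)\,g_{jk}(N_j+F(u),u)\big].$$

Each $G_k$ is continuous and depends only on coordinates preceding $k$. As $\sigma_k(N_k)$ is centered, $J(0)=0$. We also have $G_{k_0}(u_0)\ne0$. Let $k$ be the last child with $b_kG_k\not\equiv0$. Only its summand depends on $u_k$, and $\sigma_k$ is nonconstant. Hence $H$ is not almost everywhere zero, and $J\ne0$ on a nonempty open set.

The Fourier transform of $r$ decays rapidly, while the density of $\tau$ decays polynomially. Thus $r(x)=\int w(t)e^{\mathrm itx}\tau(dt)$ for some $w\in L^2(\tau)$. For all admissible $\rho,\nu$,
$$\int w\,\{\tilde\rho\,\Psi_n(\cdot,\omega)-\tilde\nu\,\Psi_n(\cdot,0)\}\,d\tau=\int I_n(z,\omega)\rho(dz)-\int I_n(z,0)\nu(dz).$$
By (5), this equals $\theta_n\{J(\omega)+o(1)\}$, uniformly in $\rho$ and $\nu$. The Cauchy–Schwarz inequality gives $\liminf_nd_n(\omega)/\theta_n\ge|J(\omega)|/\|w\|_{L^2(\tau)}$. □

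### C.3 Proof of Theorem 2

Put $x=\log(4Ed2^d/\alpha)$, and condition on the training sample. Each norm in (2), applied to $\hat\Psi$ and $\Psi$, is the deviation of a mean of $n$ independent unit vectors in a Hilbert space. Its expectation is at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds $(1+\sqrt{2x})/\sqrt n$ with probability at most $e^{-x}$.

Take a union bound and apply Lemma 4. For large $n$, with probability at least $1-\alpha$, all triples $(e,R,j)$ with $R$ ancestral in $G^e$ satisfy
$$|D_{\delta_n}(\hat\Psi)-D_{\delta_n}(\Psi)|\le\lambda_n-n^{-1/2},\qquad2\ell_{\delta_n}\le n^{-1/2}+2\epsilon_n\theta.$$
On this event every sink passes, by Theorem 1(1). If $\mathcal G$ is Hölder, fix $K$ with $\delta_n^K=o(n^{-1/2})$. For every qualified $(e,j)$, Theorem 1 then gives
$$D_{\delta_n}(\hat\Psi)\ge(c-2\epsilon_n)\theta-n^{-1/2}-\lambda_n.$$
This exceeds $\lambda_n$ whenever $\theta\ge C/\sqrt n$, provided $C$ and $n$ are large enough.

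In part 1, the nodes passing in every environment are therefore exactly the common sinks. Deleting one keeps $R$ ancestral in every environment, and induction gives a valid order. In part 2, $R$ remains ancestral and contains $k$. At termination $k$ is its only sink, so $R$ consists of $k$ and its ancestors. □

### C.4 Random Mechanisms

Both remaining proofs simulate a hidden variable by a function of observed roots $W\in\mathbb R^p$. Take $\chi\in C^\infty$ supported in $[-1,1]^p$ with $\sum_{l\in\mathbb Z^p}\chi(w-l)^2=1$. For $h$ a negative power of $n$, define
$$Z(w)=\sum_{\|l\|_\infty\le2n/h}\xi_l\,\chi(w/h-l),\qquad\xi_l\overset{\mathrm{iid}}\sim\mathcal N(0,I_2).\tag{6}$$
On $[-n,n]^p$, each $Z(w)$ has law $\mathcal N(0,I_2)$. This box contains all sampled values of $W$ with probability tending to one. The values of $Z$ on sets more than $2h$ apart are independent.

The event $\max_l|\xi_l|\le\log n$ also has probability tending to one. On it, the derivatives of $Z$ of order $i\ge0$ are $O(h^{-i}\log n)$. Our priors condition on this event. Doing so changes the law of the data by $o(1)$ in total variation, so we compute distances without conditioning.

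Let $\Phi$ be the standard normal distribution function, and let $Q(\eta,\cdot)$ be the quantile function of the density $(1+\eta v)/2$ on $[-1,1]$. The map $Q$ is smooth on $[-\frac12,\frac12]\times[0,1]$.

### C.5 Proof of Theorem 3

**Part 1.** By concavity and the absence of a super-exponential tail, $\sigma=-q'/q$ is bounded. It is also monotone and $C^1$, hence uniformly continuous. Put $g=\sigma/(2\|\sigma\|_\infty)$, and take the shapes $g(x)-g(0)$ and $g(y)-g(0)$. The two orientations have densities $q(x)q(y-\theta g(x))$ and $q(y)q(x-\theta g(y))$. Their log-ratio is
$$\int_0^\theta\big\{g(x)\sigma(y-tg(x))-g(y)\sigma(x-tg(y))\big\}\,dt.$$
The integrand vanishes at $t=0$, so the log-ratio is $o(\theta)$ uniformly in $(x,y)$. The squared Hellinger distance is therefore $o(\theta^2)$. It is $o(1/n)$ when $\sqrt n\,\theta_n\to\infty$ slowly enough. For logistic noise, $\sigma$ is Lipschitz and the squared distance is $O(\theta^4)$.

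**Part 2: a hidden variable cancels the edge.** Let $q$ be the standard normal density and $g=\frac14\tanh$. Fix $B\ge1$, and set $\theta=B/\sqrt n$ and $\delta=\varpi(n^{-4})$. Then $\delta\to0$ and $\delta=n^{-o(1)}$. Choose a Hermite sum $P=\sum_{i\le K}c_i\mathrm{He}_i$ with $\|g-P\|_{L^2(q)}^2\le B^{-3}$.

For $T$ uniform on $[-1,1]$, let $\varphi$ be the polynomial of degree at most $K$ with $\mathbb E[\varphi(T)(\delta T)^i]=i!\,c_i$ for $0\le i\le K$. Its coefficients are $O(\delta^{-K})$. Hence $\eta=-3\theta\varphi/\delta$ and its derivative tend to zero uniformly on $[-1,1]$.

For a hidden $Z\sim\mathcal N(0,I_2)$, put $T_1=2\Phi(Z_1)-1$ and $T_2=Q(\eta(T_1),\Phi(Z_2))$. With $W=N_W$, consider
$$X=g(W)+\delta T_1+N_X,\qquad Y=g(W)+\delta T_2+\theta g(X-g(W))+N_Y.\tag{7}$$
The pair $(X-g(W),Y-g(W))$ is independent of $W$ and has density
$$p(x,y)=q_\delta(x)\,q_\delta(y-\theta g(x))-\theta A_1(x)\,A_2(y-\theta g(x)),$$
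where
$$q_\delta=\mathbb E\,q(\cdot-\delta T),\qquad A_1=\mathbb E[\varphi(T)q(\cdot-\delta T)],\qquad A_2=\tfrac3\delta\,\mathbb E[Tq(\cdot-\delta T)].$$
Taylor's theorem gives $A_1/q=P(x)+O(\delta e^{2|x|})$ and $A_2/q=y+O(\delta e^{2|y|})$. Consequently,
$$\frac{p(x,y)-q_\delta(x)q_\delta(y)}{\theta\,q(x)q(y)}\longrightarrow\{g(x)-P(x)\}\,y,$$
with a dominating function $Ce^{C(|x|+|y|)}$. Also $q_\delta(x)\ge q(x)e^{-|x|-1}$. The chi-squared divergence of $p$ from $q_\delta\otimes q_\delta$, multiplied by $n$, thus converges to $B^2\|g-P\|^2_{L^2(q)}\le1/B$.

The reference law $q_\delta\otimes q_\delta$ is symmetric. Samples from (7) and from its mirror image, with $X$ and $Y$ exchanged, are therefore within $O(B^{-1/2})+o(1)$ in total variation.

**Part 2: removing the hidden variable.** Replace $Z$ by $Z(W)$ from (6), with $p=1$ and $h=n^{-3}$. With probability tending to one, all sampled values of $W$ are more than $2h$ apart. The law of the sample thus changes by $o(1)$. For each realization of the coefficients, (7) is now an ANM with edges $W\to X$ and $W\to Y$ of amplitude one, and $X\to Y$ of amplitude $\theta$.

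For large $n$, the terms $\delta T_i$ are bounded by $\delta$ and are $\delta n^4$-Lipschitz in $w$. By concavity of $\varpi$, they have modulus $2\varpi$. The other terms are bounded and Lipschitz, so they have modulus $O(\varpi)$.

Let $B=B_n\to\infty$ slowly enough that these conclusions persist and $\theta\to0$. Let $\mathcal G$ consist of all shapes that occur for large $n$, in either orientation, together with $g(w)$. For each $n$ these shapes form a compact set, because there are finitely many bounded coefficients. The shapes of the edges out of $W$ converge uniformly to $g(w)$, and those of the weak edges do not depend on $n$. Hence $\mathcal G$ is a shape class with modulus $O(\varpi)$. The two priors are asymptotically indistinguishable, and no order is valid for both. □

### C.6 Proof of Theorem 4

Set $\theta=n^{-\zeta}$, $\delta=4\sqrt\theta$, and $h=n^{-2/(4s+p)}$. Each of
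$$\delta h^{-s},\qquad nh^p,\qquad n^2h^p\delta^4\tag{8}$$
tends to zero polynomially in $n$.

**An exact equivalence with a hidden variable.** Let $\beta:\mathbb R\to[0,1]$ be smooth and supported in $[2,3]$, with maximum one. Let $\psi$ be the standard logistic density. Define
$$c_\delta=\frac{\int_{-1}^1ue^{\delta u}du}{\int_{-1}^1e^{\delta u}du},\qquad\eta(x,v)=\frac1{c_\delta}\left\{\frac{\psi(v-\theta\tanh(x)/\delta)}{\psi(v)}-1\right\}.$$
For small $\delta$ we have $c_\delta\ge\delta/4$. Since $\theta/\delta=\delta/16$ and $|(\log\psi)'|\le1$, it follows that $|\eta|\le1/2$. Each derivative of $\log\psi$ is bounded, so each derivative of $\eta$ is bounded uniformly in $\delta$.

Let $\iota=0$ denote the null and $\iota=1$ the alternative. For a hidden $Z\sim\mathcal N(0,I_2)$, put
$$T_2=\operatorname{logit}\Phi(Z_2),\qquad T_1=Q\big((1-\iota)\eta(X,T_2),\Phi(Z_1)\big).$$
With Laplace roots $W,X$ and $d=p+3$, set
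$$\begin{aligned}
M&=\tfrac1{2d}\Big(\tanh X+\sum_i\tanh W_i\Big)+\delta T_1+N_M,\\
Y&=\tfrac1{2d}\Big(\tanh M+\sum_i\tanh W_i\Big)+\beta(M)\,(\delta T_2+\iota\theta\tanh X)+N_Y.
\end{aligned}\tag{9}$$

We claim that the observed law does not depend on $\iota$. Since $\int\eta(x,v)\psi(v)dv=0$, the variable $T_1$ is uniform given $(W,X)$ in both cases. So the laws of $(W,X,M)$ agree. When $M<2$, we have $\beta(M)=0$, and the conditional laws of $Y$ agree.

When $M\ge2$, the Laplace likelihood of $M$ is proportional to $e^{\delta T_1}$. Under the null, the density of $T_2$ given $(W,X,M)$ is then
$$\psi(v)\{1+c_\delta\eta(X,v)\}=\psi(v-\theta\tanh(X)/\delta).$$
Under the alternative it is $\psi$. Thus $\delta T_2+\iota\theta\tanh X$ has the same conditional law in both cases, which proves the claim. Write $\bar k(y\mid w)$ for the common density of $(X,M,Y)$ given $W=w$.

**Membership in the class.** Replace $Z$ by $Z(W)$ from (6). The terms $\delta T_1$ and $\delta\beta(M)T_2$ have $C^s$ norm at most $\delta h^{-s}(\log n)^{O(1)}=o(1)$. Here we used that $\operatorname{logit}\Phi$ and its derivatives grow at most polynomially.

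For large $n$, (9) is therefore an ANM with the required graph and with mechanisms bounded by one. Each edge of $G$ has amplitude one and shape $\tanh(x_j)/(2d)+o(1)$ in $C^s$, where $j$ is its parent. The added edge has amplitude $\theta$ and shape $\beta(m)\tanh(x)$. All these shapes lie in $\mathcal H(s,L)$ for a fixed large $L$. We use these two priors in environment 2. In environment 1 we use (9) with $\delta=\theta=0$ under both hypotheses.

**Distance between the mixtures.** Let $k(y\mid w,z)$ be the conditional density in (9) given $W=w$ and $Z=z$, under either hypothesis. The Laplace log-density is Lipschitz, so $\log k$ differs from its value at $\delta=\theta=0$ by at most $C\delta(1+|z|^2)$. For standard Gaussian $Z$, the variable
$$\Gamma=\frac{k(y\mid w,Z)}{\bar k(y\mid w)}-1$$
therefore has mean zero. For each fixed integer $b$, its $L^b$ norm is $O(\delta)$, uniformly in $(y,w)$.

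Condition on the sampled values of $W$, and link two observations if these values are within $2h$. The connected clusters are independent under the mixture. A cluster of more than $b$ observations occurs with probability $O(n(nh^p)^b)$, which tends to zero for a large fixed $b$ by (8).

On a cluster $\mathcal C$ of size at most $b$, the ratio of the mixture density to $\prod_{i\in\mathcal C}\bar k(y_i\mid w_i)$ is
$$\mathbb E\prod_{i\in\mathcal C}(1+\Gamma_i)=1+O(\delta^2).$$
Indeed, the linear terms vanish, and Hölder's inequality bounds the others. For a singleton the ratio is exactly one. Each other cluster contributes $O(\delta^4)$ to the squared Hellinger distance, and the expected number of such clusters is $O(n^2h^p)$.

Squared Hellinger distance is subadditive over independent clusters. By (8), each mixture is thus within $o(1)$ in total variation of independent sampling from the same law, namely that of $W$ combined with $\bar k$. The two error probabilities of any test consequently sum to at least $1-o(1)$. □
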